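# SENSITIVITY OF THE MODIFIED PROJECTION METHOD TO ITS INITIAL POINT FOR STRONGLY PSEUDOMONOTONE KY FAN INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far two runs of the modified projection method, with a constant stepsize $\lambda$, can drift apart before they converge. Consider a solvable Ky Fan inequality in a Hilbert space whose bifunction is $\gamma$-strongly pseudomonotone, Lipschitz-type with constant $L$, and convex and subdifferentiable in its second variable. Let $\kappa=L/\gamma\ge8$. As $\lambda\to0$, the method tends to a semigroup that is contractive in a metric equivalent to the norm within a factor $O(\kappa^2)$, and this order is optimal. The iteration mapping itself may admit no equivalent contractive metric.

For variational inequalities with $\lambda<2\gamma/L^2$, runs that start within distance $1$ of the solution and within distance $d$ of each other separate by $O(\min\{1,\kappa^2d+\kappa^3\lambda L\})$. In infinite dimension this order is attained for large $\kappa$ and $d\ge\lambda Le^{-c\kappa}$, where $c>0$ is an absolute constant. Sensitivity to the initial point therefore sets in at stepsizes of order $\gamma^3/L^4$.

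*2020 Mathematics Subject Classification:* 65K15, 47H09, 47H20.

*Keywords and phrases:* Ky Fan inequalities, projection method, strong pseudomonotonicity, contraction, stability.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, $Pr_C$ is the projection onto it, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The Ky Fan inequality [5] is the problem

$$\text{find }x^*\in C\text{ with }f(x^*,y)\ge0\quad\forall y\in C.\tag{1.1}$$

For $F:C\to\mathcal H$, the choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality $VI(F,C)$.

For strongly monotone bifunctions, Mastroeni [11] solved (1.1) by iterating

$$T_\lambda x=\operatorname{argmin}\Big\{\lambda f(x,y)+\tfrac12\|y-x\|^2:y\in C\Big\}.\tag{1.2}$$

For $VI(F,C)$ this is $T_\lambda x=Pr_C(x-\lambda F(x))$. Khanh and Vuong [10] proved linear convergence when $F$ is $L$-Lipschitz and $\gamma$-strongly pseudomonotone and $\lambda<2\gamma/L^2$. Anh and Tuan [2] extended the result to bifunctions whose second Lipschitz-type constant is smaller than $\gamma$. For some $\delta<1$ they obtained

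$$\|x^{k+1}-x^*\|\le\delta\|x^k-x^*\|\le\frac{\delta}{1-\delta}\|x^k-x^{k+1}\|.\tag{1.3}$$

These are the error estimates of the Banach contraction principle, but they compare a run only with the solution. This suggests a question: *Is there a contraction behind (1.3), and how far apart can two runs with nearby initial points get?*

Put $\kappa=L/\gamma$. Let $\omega(\lambda,d)$ be the supremum of $\|T_\lambda^kx-T_\lambda^ky\|$ over all $k$, all solvable $L$-Lipschitz, $\gamma$-strongly pseudomonotone variational inequalities in Hilbert spaces, and all $x,y\in C$ with

$$\|x-x^*\|\le1,\qquad\|y-x^*\|\le1,\qquad\|x-y\|\le d.$$

In the strongly monotone case the distance never exceeds $d$. In the pseudomonotone case, (1.3) and the Lipschitz constant $1+\lambda L$ of $T_\lambda$ give only a Hölder bound with exponent $O(1/\kappa)$. That bound says nothing unless $d$ is exponentially small in $\kappa$. We prove that, up to absolute constants,

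$$\omega(\lambda,d)\asymp\min\{1,\ \kappa^2d+\kappa^3\lambda L\}\tag{1.4}$$

for large $\kappa$, $0<\lambda<2\gamma/L^2$ and $d\ge\lambda Le^{-c\kappa}$. Hence a discrepancy $e^{-c\kappa}$ can grow to order one precisely when $\lambda$ is at least of order $\gamma^3/L^4$, far below the convergence threshold.

The upper bound comes from a theorem on general bifunctions. The contraction behind (1.3) is the small-step limit of the method, in a metric of distortion $O(\kappa^2)$, and the method follows this limit with first-order accuracy for all time.

Contraction properties of (1.2) under monotonicity assumptions are studied in [7, 13]. The strongly pseudomonotone results known to us, such as [2, 9, 10] and the continuous-time result [6], estimate the distance to the solution. The distinction between convergence and stability of pairs of trajectories is familiar in control theory [16]. Ahn et al. [1] study sensitivity to initialization in convex minimization. Meyers' converse of the Banach principle [12] gives only a topologically equivalent metric, and so no estimate of the type (1.4).

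Our proof adapts three known ideas: contraction transverse to orbits [3, 8], the smoothing effect of subgradient flows [4], and the telescoping of discretization errors in [15]. The main tasks are to control the time lag between two orbits and to build matching examples.

Section 2 contains the assumptions, the algorithm and the upper estimates. Section 3 gives examples and proves the lower estimates.

## 2. Stability of the Modified Projection Method

The letters $K$ and $c$ denote positive absolute constants that may change from line to line, and $a_+=\max\{a,0\}$.

**Definition 2.1.** The bifunction $f$ is called

(i) *$\gamma$-strongly pseudomonotone*, where $\gamma>0$, if for all $x,y\in C$,

$$f(x,y)\ge0\ \Rightarrow\ f(y,x)\le-\gamma\|x-y\|^2;$$

(ii) *Lipschitz-type with constant $L$* if for all $x,y,z\in C$,

$$f(x,z)\le f(x,y)+f(y,z)+\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).\tag{2.1}$$

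The condition of [2, 11] with constants $c_1,c_2$ implies (2.1) for every $L\ge2\max\{c_1,c_2\}$. We do not need $c_2<\gamma$. An $L$-Lipschitz operator $F$ gives (2.1) with the same $L$. In this section we assume:

**(A1)** $f$ satisfies (i) and (ii), and $\kappa=L/\gamma\ge8$.

**(A2)** Each $f(x,\cdot)$ is convex and subdifferentiable on $C$, hence lower semicontinuous.

**(A3)** Problem (1.1) has a solution $x^*$.

One can always arrange $\kappa\ge8$ by increasing $L$. For existence results, see [14]. We assume no continuity in the first variable.

**Algorithm 2.2.** Fix $0<\lambda\le\gamma/L^2$.

*Step 0.* Take $x^0\in C$.

*Step 1.* For $k=0,1,\dots$, compute $x^{k+1}=T_\lambda x^k$.

We call $\{x^k\}$ a *run*. Let $\bar x$ be its piecewise affine interpolant, with $\bar x(k\lambda)=x^k$, and put

$$R(x^0)=\max\Big\{\|x^0-x^*\|,\ \frac{\|x^1-x^0\|}{\lambda L}\Big\}.$$

By Lemma 2.4(b) below, $R(x^0)$ is bounded independently of $\lambda$.

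**Theorem 2.3.** *Assume (A1)–(A3).*

(i) *For every $x^0\in C$, the limit $S_tx^0=\lim_{\lambda\to0}\bar x(t)$ exists and defines a semigroup on $C$. For all $x,y\in C$ and $t\ge0$,*

$$\|S_tx-S_ty\|\le K(1+\kappa Lt)e^{-\gamma t}\|x-y\|.\tag{2.2}$$

*Consequently, there is a metric $\varrho$ on $C$ such that*

$$\|x-y\|\le\varrho(x,y)\le K\kappa^2\|x-y\|,\qquad\varrho(S_tx,S_ty)\le e^{-\gamma t/2}\varrho(x,y).$$

(ii) *Every run of Algorithm 2.2 satisfies*

$$\|x^k-S_{k\lambda}x^0\|\le K\kappa^3\lambda L\,R(x^0)\,e^{-\gamma\lambda k/3}.$$

(iii) *Two runs with the same stepsize satisfy*

$$\|x^k-y^k\|\le K\Big(\kappa^2\|x^0-y^0\|+\kappa^3\lambda L\big(R(x^0)+R(y^0)\big)\Big)e^{-\gamma\lambda k/3}.$$

The proof uses three lemmas. Write

$$\varphi=\lambda f,\quad h=\frac{\lambda L}2\le\frac1{16},\quad n=\Big\lfloor\frac1{4h}\Big\rfloor,\quad u_k=x^k-x^{k+1},\quad s_k=\|u_k\|.$$

Then $1/(4L)\le n\lambda\le1/(2L)$. The optimality condition for (1.2) is

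$$\varphi(x^k,z)\ge\varphi(x^k,x^{k+1})+\langle u_k,z-x^{k+1}\rangle\quad\forall z\in C.\tag{2.3}$$

Taking $z=x^k$ gives

$$\varphi(x^k,x^{k+1})\le-s_k^2.\tag{2.4}$$

Combining (2.3) with (2.1) gives

$$\varphi(x^{k+1},z)\ge\langle u_k,z-x^{k+1}\rangle-hs_k^2-h\|z-x^{k+1}\|^2\quad\forall z\in C.\tag{2.5}$$

Part (a) of the first lemma carries the estimate of [10] over to bifunctions.

**Lemma 2.4.** (a) *If $f(z,x^{k+1})\ge0$, then*

$$(1+2\lambda\gamma-\lambda^2L^2)\|x^{k+1}-z\|^2\le\|x^k-z\|^2.$$

*In particular, $\|x^k-x^*\|\le e^{-\gamma\lambda k/3}\|x^0-x^*\|$.*

(b) *We have $s_{k+1}\le(1+3h)s_k$. Also $s_0\le\lambda\|\xi\|$ for every subgradient $\xi$ of $f(x^0,\cdot)$ at $x^0$.*

(c) *We have $s_{k+n}\le K\lambda L\|x^k-x^*\|$.*

**Proof.** (a) Put $r=\|z-x^{k+1}\|$ and apply (2.5) at the point $x^{k+1}+2h(z-x^{k+1})$. By convexity and strong pseudomonotonicity, the left side is at most $-2h\lambda\gamma r^2$. Dividing by $h$ yields

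$$-2\lambda\gamma r^2\ge2\langle u_k,z-x^{k+1}\rangle-s_k^2-4h^2r^2=(1-\lambda^2L^2)r^2-\|x^k-z\|^2.$$

For the second assertion, take $z=x^*$ and use $\lambda^2L^2\le\lambda\gamma\le1$.

(b) By (2.4) and (2.5) with $z=x^{k+2}$,

$$s_{k+1}^2\le s_ks_{k+1}+h(s_k^2+s_{k+1}^2).$$

Hence $(1-2h)s_{k+1}^2\le(1+2h)s_k^2$, which gives the first bound. The second follows from $s_0^2\le-\varphi(x^0,x^1)\le\lambda\|\xi\|s_0$.

(c) We may take $k=0$. Put $r=\|x^0-x^*\|$. For $m\ge1$ we claim that

$$\varphi(x^i,x^{i+m})\le-\big(1-2h(m-1)\big)\sum_{l=i}^{i+m-1}s_l^2.$$

The case $m=1$ is (2.4). For $m\ge2$, split the steps into two consecutive blocks of lengths $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Apply (2.1), the induction hypothesis and the Cauchy–Schwarz inequality. In a block of length $m'$, each $s_l^2$ receives the coefficient $-1+2h(m'-1)+hm'$. Since $3m'\le2m$, the claim follows.

For $1\le i<n$, the claim and (b) give $-\varphi(x^i,x^n)\ge c(n-i)s_n^2$. On the other hand, (2.5) and (a) give

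$$-\varphi(x^i,x^n)\le\tfrac12\|x^{i-1}-x^n\|^2-\tfrac12\|x^i-x^n\|^2+4hr^2.$$

Summing over $i$, we obtain $cn^2s_n^2\le3r^2$. □

To compare two runs we use the bifunction

$$g(p,z)=\min\{f(p,z),\ (-f(z,p))_+\}.$$

It is monotone:

$$g(p,z)+g(z,p)\le0.\tag{2.6}$$

This is clear if $f(p,z)$ and $f(z,p)$ are both nonpositive. If, say, $f(p,z)>0$, then $f(z,p)\le0$. In that case $g(p,z)\le-f(z,p)$ and $g(z,p)\le f(z,p)$.

**Lemma 2.5.** *For $k\ge1$, put*

$$\sigma_k=(1+3h)^2s_{k-1},\qquad\beta_k=(1+2h)\sigma_k-\min\{s_k,s_{k+1}\}.$$

*If $p\in\{x^k,x^{k+1}\}$, $z\in C$ and $D=\|z-p\|+\sigma_k$, then*

$$\langle u_k,z-p\rangle\le\lambda g(p,z)+8\beta_kD+72hD^2.$$

**Proof.** We first show that, for $v,z\in C$ and $0<\theta\le1$,

$$\varphi(z,v)\le\theta^{-1}\varphi\big(v+\theta(z-v),v\big)+4h\|z-v\|^2.\tag{2.7}$$

Let $z_t=v+t(z-v)$ and $0<t/2\le t'\le t\le1$. Convexity gives $\varphi(z_t,z_{t'})\le(1-t'/t)\varphi(z_t,v)$. Applying (2.1) to $z_t,z_{t'},v$, we get

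$$\frac{\varphi(z_t,v)}t\le\frac{\varphi(z_{t'},v)}{t'}+2ht'\|z-v\|^2.$$

Chain these inequalities along $\theta,2\theta,4\theta,\dots$, with a last step to $1$. The values of $t'$ sum to at most $2$, which proves (2.7).

Now write $\sigma=\sigma_k$ and $\beta=\beta_k$. By Lemma 2.4(b), $s_{k-1},s_k,s_{k+1}\le\sigma$. For both choices of $p$,

$$\varphi(p,v)\ge\langle u_k,v-p\rangle-\beta\sigma-h\|v-p\|^2\quad\forall v\in C.\tag{2.8}$$

For $p=x^{k+1}$, this follows from (2.5). For $p=x^k$, use (2.3) together with the bound $\varphi(x^k,x^{k+1})\ge-\sigma s_k-2h\sigma^2$, which follows from (2.5) at the index $k-1$.

Inequality (2.8) proves the assertion with $f(p,z)$ in place of $g(p,z)$. It remains to prove it with $(-f(z,p))_+$ in that place. We may assume that

$$a:=\langle u_k,z-p\rangle-8\beta D-25hD^2>0.$$

Then $\beta<\sigma/8$. Let $p'=T_\lambda p$ and $s=\|p'-p\|$, so that $\sigma/2\le\sigma-\beta\le s\le\sigma$. Put

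$$\theta=\frac{s^2}{a+s^2},\qquad q=p'+\theta(z-p').$$

Since $a+s^2\le\sigma D$, we have $\sigma\le4\theta D$ and $\|q-p\|\le\min\{D,5\theta D\}$. Using $\theta a=(1-\theta)s^2$ and $\langle u_k,p'-p\rangle\ge-\sigma s$ in (2.8), we find

$$\varphi(p,q)\ge\theta(8\beta D+25hD^2)-2\beta\sigma-25h\theta^2D^2\ge0.$$

Therefore $\varphi(q,p)\le0$. By (2.1) and (2.4), $\varphi(q,p')\le-s^2+41h\theta^2D^2$. Now (2.7) gives $\varphi(z,p')\le-s^2/\theta+45hD^2$. By (2.1) and convexity,

$$\varphi(z,p)\le\varphi(z,q)+2hD^2\le(1-\theta)\varphi(z,p')+2hD^2\le-a+47hD^2.$$

This is the required inequality. □

**Lemma 2.6.** *Let $\{x^k\}$ and $\{y^j\}$ be runs with stepsizes $\lambda,\mu\le\gamma/L^2$. Put $s=\|x^1-x^0\|+\|y^1-y^0\|$. For $0\le t\le\tau/L$,*

$$\|\bar x(t)-\bar y(t)\|\le K_\tau(\|x^0-y^0\|+s),$$

*where $K_\tau$ depends only on $\tau$.*

**Proof.** If $s=0$, both runs are constant, so let $s>0$. Primes will mark quantities of the second run. Put

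$$X(t)=\bar x(t+\lambda),\qquad Y(t)=\bar y(t+\mu),\qquad W=(\|X-Y\|^2+s^2)^{1/2}.$$

By Lemma 2.4(b), all steps involved have length at most $K_\tau s$. When $X$ traverses $[x^k,x^{k+1}]$ and $Y$ traverses $[y^j,y^{j+1}]$, we have $k,j\ge1$ and

$$W\dot W=\lambda^{-1}\langle u_k,Y-X\rangle+\mu^{-1}\langle u_j',X-Y\rangle.$$

The right side is affine in $(X,Y)$, so it is a convex combination of its values at the four pairs of endpoints. At each pair, apply Lemma 2.5 to both runs and use (2.6). Since $D\le K_\tau W$, we obtain

$$\dot W\le K_\tau(\beta_k/\lambda+\beta_j'/\mu)+K_\tau LW\quad\text{a.e.}$$

Lemma 2.4(b) also gives $\beta_k\le s_{k-1}-s_{k+1}+Khs_{k-1}$. By telescoping, the integral of $\beta_k/\lambda+\beta_j'/\mu$ over $[0,\tau/L]$ is at most $K_\tau s$. Gronwall's inequality now bounds $W$. Undoing the two time shifts costs at most $K_\tau s$. □

**Proof of Theorem 2.3.** *Step 1: the semigroup.* By Lemmas 2.4(b) and 2.6, the interpolants converge locally uniformly in $t$ as $\lambda\to0$. Moreover,

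$$\|\bar x(t)-S_ty\|\le K_\tau(\|x^0-y\|+s_0),\qquad0\le t\le\tau/L.\tag{2.9}$$

Apply (2.9) to the run from $x^k$ with $y=S_{t'}x^0$, and let $\lambda\to0$ with $k\lambda\to t'$. This gives $S_{t+t'}=S_tS_{t'}$.

Put $S_\infty x=x^*$. We pass to the limit in (2.9), in Lemma 2.4(a), and in the sum of the step bounds of Lemma 2.4(c). The results are

$$\|S_tx-S_ty\|\le K\|x-y\|,\qquad0\le t\le1/L,\tag{2.10}$$

$$\|S_tx-x^*\|\le e^{-\gamma t}\|x-x^*\|,\qquad t\ge0,\tag{2.11}$$

$$\|S_tx-S_{t'}x\|\le K\kappa(e^{-\gamma t}-e^{-\gamma t'})\|x-x^*\|,\qquad1/L\le t\le t'\le\infty.\tag{2.12}$$

We also have

$$f(z,x)>0\ \Rightarrow\ \|S_tx-z\|\le e^{-\gamma t}\|x-z\|\ \text{ for all small }t.\tag{2.13}$$

Indeed, $f(z,\cdot)$ is positive near $x$ by lower semicontinuity. By Lemma 2.4(b), the runs from $x$ stay in that neighborhood for a time independent of small $\lambda$. So Lemma 2.4(a) applies.

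*Step 2: every orbit attracts.* Fix $x\in C$. The set $\Gamma=\{S_tx:0\le t\le\infty\}$ is compact and invariant. We claim that

$$\operatorname{dist}(S_ty,\Gamma)\le e^{-\gamma t}\operatorname{dist}(y,\Gamma)\quad\forall y\in C.\tag{2.14}$$

Let $y\notin\Gamma$, let $p\in\Gamma$ be a nearest point to $y$, and let $z$ lie in the open segment $(p,y)$. Then $f(z,p)\le0$. Otherwise (2.13) would bring $S_tp$ closer to $z$, and hence closer to $y$, than $p$ is.

Apply this observation to $z_\theta=p+\theta(z-p)$. Convexity and (2.1) for the triple $p,z_\theta,p$ give

$$\theta f(p,z)\ge f(p,z_\theta)\ge-L\theta^2\|z-p\|^2.$$

Letting $\theta\to0$ yields $f(p,z)\ge0$, so $f(z,p)<0$. Since $f(z,\cdot)$ is convex and vanishes at $z$, it follows that $f(z,y)>0$. By (2.13), for small $t$,

$$\operatorname{dist}(S_ty,\Gamma)\le e^{-\gamma t}\|y-z\|+\|z-p\|.$$

Take the upper right derivative at $t=0$ and then let $z\to p$. This derivative is at most $-\gamma\operatorname{dist}(y,\Gamma)$, and the same bound is trivial for $y\in\Gamma$. Continuity in $t$ and the semigroup property give (2.14).

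*Step 3: two points of one orbit.* For $p,q\in\Gamma$ and $t\ge0$,

$$\|S_tp-S_tq\|\le K\kappa e^{-\gamma t}\|p-q\|.\tag{2.15}$$

For $t\le1/L$, use (2.10). Otherwise we may assume $q=S_\tau p$ with $0\le\tau\le\infty$. Then (2.11) gives $\|p-q\|\ge(1-e^{-\gamma\tau})\|p-x^*\|$, and (2.12) with $t'=t+\tau$ proves (2.15).

*Step 4: proof of* (i). Let $d=\|x-y\|$, $m=\lfloor Lt\rfloor$ and $t_j=j/L$. By (2.14), there are points $p_j\in\Gamma$, with $p_0=x$, such that $\|p_j-S_{t_j}y\|\le e^{-\gamma t_j}d$. By (2.10),

$$\|p_{j+1}-S_{1/L}p_j\|\le Ke^{-\gamma t_j}d.$$

Both points on the left belong to $\Gamma$. Hence (2.15) gives

$$\|S_{t-t_{j+1}}p_{j+1}-S_{t-t_j}p_j\|\le K\kappa e^{-\gamma t}d,\qquad0\le j<m.$$

Also $\|S_{t-t_m}p_m-S_ty\|\le Ke^{-\gamma t}d$ by (2.10). Adding these inequalities proves (2.2). In particular, $S_t$ has Lipschitz constant at most $K\kappa^2e^{-\gamma t/2}$. The required metric is

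$$\varrho(x,y)=\sup_{t\ge0}e^{\gamma t/2}\|S_tx-S_ty\|.$$

*Step 5: proof of* (ii) *and* (iii). Lemma 2.4 gives $s_i\le K\lambda LR(x^0)e^{-\gamma\lambda i/3}$ for every $i$. Divide the first $k$ steps into blocks of length $n$, the last possibly shorter. On the block starting at $jn$, the run and the semigroup started at $x^{jn}$ differ by at most $Ks_{jn}$, by (2.9). Transporting each such difference to the time $k\lambda$, we obtain

$$\|x^k-S_{k\lambda}x^0\|\le K\kappa^2\lambda LR(x^0)\sum_{0\le jn\le k}e^{-\gamma\lambda(k-jn)/2}e^{-\gamma\lambda jn/3}.$$

Since $\gamma\lambda n\ge1/(4\kappa)$, the sum is at most $K\kappa e^{-\gamma\lambda k/3}$. This proves (ii). Part (iii) follows from (i) and (ii). □

For variational inequalities, the length of the first step drops out of the estimate.

**Corollary 2.7.** *Let $F$ be $L$-Lipschitz and $\gamma$-strongly pseudomonotone on $C$, with $\kappa\ge8$, and let $x^*$ solve $VI(F,C)$. If $0<\lambda\le\gamma/L^2$ and $x^0,y^0\in C$ are within distance $r$ of $x^*$, then*

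$$\|x^k-y^k\|\le K\big(\kappa^2\|x^0-y^0\|+\kappa^3\lambda Lr\big)e^{-\gamma\lambda k/3}\quad\forall k\ge0.$$

**Proof.** The mapping $T_\lambda$ is $(1+\lambda L)$-Lipschitz, so $\|x^k-y^k\|\le2\|x^0-y^0\|$ for $k\le n$. Lemma 2.4 gives $R(x^n),R(y^n)\le Kr$. Apply Theorem 2.3(iii) from the index $n$. □

## 3. Illustrative Examples and Sharpness

In the first two examples, $\kappa\ge8$ and $0<\lambda\le\gamma/L^2$. The first shows that Theorem 2.3(i) has no exact discrete counterpart.

**Example 3.1.** Let $C=[0,1]$ and $\nu=2\pi/|\ln(1-2\lambda\gamma)|$, so that $\nu\ge3$. Define

$$F(x)=\gamma x\Big(2-\frac3\nu\sin(\nu\ln x)\Big),\qquad F(0)=0.$$

Then $|F'|\le6\gamma\le L$ and $F(x)\ge\gamma x$. If $F(x)(y-x)\ge0$, then $y\ge x$, and so $F(y)(y-x)\ge\gamma(y-x)^2$. Thus $F$ is $\gamma$-strongly pseudomonotone.

The run from $1$ is $x^k=(1-2\lambda\gamma)^k$, and $F'(x^k)=-\gamma$. Hence

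$$(T_\lambda^k)'(1)=(1+\lambda\gamma)^k\to\infty.$$

No metric that is bi-Lipschitz equivalent to the usual one makes $T_\lambda$ nonexpansive.

The proof of (1.3) uses pseudomonotonicity only for pairs containing $x^*$. The next example shows that this is not enough for Corollary 2.7.

**Example 3.2.** On $C=\mathbb C=\mathbb R^2$, let $F(z)=\gamma z-\frac{iL}4z\sin(\arg z)$, with $F(0)=0$. This operator is $L$-Lipschitz, and $\langle F(z),z\rangle=\gamma|z|^2$.

The run from $1$ stays real. Start another run on the unit circle with argument $e^{-\kappa/9}$. While the argument $\vartheta$ is at most $1$, a step increases it by an amount between $\lambda L\vartheta/8$ and $\lambda L$. Each step multiplies the modulus by at least $1-\lambda\gamma$. Within $\lceil1/(\lambda\gamma)\rceil$ steps, the argument therefore reaches $[1,9/8]$ while the modulus exceeds $1/3$. The runs separate by at least $1/4$, however small $\lambda$ is.

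We now show that both powers of $\kappa$ are exact.

**Theorem 3.3.** *There are absolute constants $\kappa_0,c,K>0$ such that, for $\kappa\ge\kappa_0$, $0<\lambda<2\gamma/L^2$ and $d\ge\lambda Le^{-c\kappa}$,*

$$c\min\{1,\kappa^2d+\kappa^3\lambda L\}\le\omega(\lambda,d)\le K\min\{1,\kappa^2d+\kappa^3\lambda L\}.$$

*The lower bound is realized on the unit ball of a separable Hilbert space, with $x^*=0$ and $F(0)=0$.*

**Proof.** For $\lambda<2\gamma/L^2$, the distance to $x^*$ does not increase, because the first inequality of Lemma 2.4(a) needs only $\lambda L\le1$. Thus $\omega\le2$. Together with Corollary 2.7, this proves the upper bound.

For the lower bound we solve a normalized problem. Let $\eta>0$ be smaller than a suitable absolute constant, and let

$$0<\mu\le\eta,\qquad d\ge\mu e^{-c_0/\eta}.$$

On $C=\{\|x\|\le2\}$ we construct a $K_0$-Lipschitz, $c_0\eta$-strongly pseudomonotone operator $F$ with $F(0)=0$. It will have two runs with stepsize $\mu$ such that

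$$\|x^0-y^0\|\le d,\qquad\sup_k\|x^k-y^k\|\ge c\min\{1,\ d/\eta^2+\mu/\eta^3\}.\tag{3.1}$$

Here $c_0\le1$ and $K_0\ge2$ are absolute constants. The theorem then follows by taking $\eta=K_0/(c_0\kappa)$, $\mu=\lambda L/K_0$ and the operator $x\mapsto\frac L{2K_0}F(2x)$ on the unit ball.

The runs will pass through three phases. A long rotation creates a transverse gap of order $d+\mu/\eta$, capped at $\eta^2$. A slow phase multiplies the gap by $1/\eta$, and an acceleration multiplies it by $1/\eta$ again.

*Step 1: a monotone operator.* Let $E=L^2([-1,1],d\xi/2;\mathbb C)$, viewed as a real space, and let $\mathcal H=E\oplus\mathbb R\mathbf e$ with $\|\mathbf e\|=1$. Let $J$ be multiplication by $i\xi$ on $E$, with $J\mathbf e=0$. Then $J$ is skew and $\|J\|\le1$. Write $\mathbf 1$ for the constant function, and put

$$\rho=\tfrac1{2000},\quad p=e^{i\pi\xi/2},\quad r_0=\|p+\mathbf 1\|=\sqrt{2+4/\pi},\quad\mathbf n=(p+\mathbf 1)/r_0.$$

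Let $B$ be the closed ball with center $-\mathbf 1$ and radius $r_0+\rho$. Define

$$G(x)=\eta x+Jx+x-Pr_Bx,\qquad\ell(x)=\langle x-p,\mathbf n\rangle-2\rho,\qquad v(x)=-\langle G(x),\mathbf n\rangle.$$

The operator $G$ is $3$-Lipschitz, $G(0)=0$, and

$$\operatorname{dist}(x,B)\ge\ell(x)+\rho.\tag{3.2}$$

We have $\|Jp\|=1/\sqrt3$ and $-\langle Jp,\mathbf n\rangle=4/(\pi^2r_0)>0.22$. Therefore

$$v\ge\tfrac1{10}\quad\text{and}\quad\|G\|\le1\quad\text{on }U=\{\|x-p\|\le\tfrac1{30}\}.\tag{3.3}$$

Write $x-Pr_Bx=b(x)(x+\mathbf 1)$, where $b(x)=(1-(r_0+\rho)/\|x+\mathbf 1\|)_+$ and $b(-\mathbf 1)=0$. With $X=x+\mathbf 1$ and $Y=y+\mathbf 1$,

$$\begin{aligned}\langle b(y)Y-b(x)X,Y-X\rangle&=\tfrac12(b(x)+b(y))\|Y-X\|^2+\tfrac12(b(y)-b(x))(\|Y\|^2-\|X\|^2)\\&\ge\tfrac12b(y)\|y-x\|^2.\end{aligned}\tag{3.4}$$

*Step 2: two prescribed sequences.* Let $N=\lceil\rho/(6\mu\eta)\rceil$, $M=\lfloor N/2\rfloor$ and $Q=I-\mu(\eta I+J)$. For $0\le k\le N$, put

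$$\zeta^k=e^{i\xi((N-k)\mu+\pi/2)},\qquad x^k=Q^k\zeta^0,\qquad u_k=(\eta I+J)x^k.$$

Thus $\zeta^N=p$, $x^{k+1}=x^k-\mu u_k$ and $u_{k+1}=Qu_k$. From $\langle e^{it\xi},\mathbf 1\rangle=(\sin t)/t$ we get

$$\|\zeta^k+\mathbf 1\|\le r_0,\qquad\|\zeta^j-\zeta^k\|\ge\tfrac12\min\{1,|j-k|\mu\}.\tag{3.5}$$

The multiplier $1-\mu\eta-i\mu\xi$ has modulus at most $1$ and lies within $2\mu\eta$ of $e^{-i\mu\xi}$. Hence

$$\|x^k-\zeta^k\|\le2N\mu\eta\le\rho/2,\qquad\tfrac12\le\|u_k\|\le1,\qquad\|u_{k+1}-u_k\|\le2\mu.\tag{3.6}$$

Set

$$\varepsilon=\tfrac1{80},\quad\bar a=\min\{\mu/20,\eta^3\},\quad a_0=\min\{d/2,\bar a\},\quad w_0=\min\{d/2,\eta^2\}.$$

For $k<M$, define

$$a_{k+1}=\min\{(1+\varepsilon\mu)a_k,\bar a\},\qquad w_{k+1}=(1-\mu\eta)w_k+\varepsilon\mu a_k.$$

Write $a_{k+1}=(1+\varepsilon\mu\theta_k)a_k$ with $\theta_k\in[0,1]$. For $M\le k<N$, define $a_{k+1}=a_k$ and $w_{k+1}=(1-\mu\eta)w_k$. Put

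$$y^k=x^k+a_ku_k+w_k\mathbf e.$$

Then $\|y^0-x^0\|\le d$, $w_k\le2\eta^2$ and $\|y^k-x^k\|\le3\eta^2$. In particular, $x^k,y^k\in B\cap C$ and $\|y^N-p\|\le\rho$.

If $c_0\le\varepsilon\rho/48$, the assumption on $d$ gives $a_k=\bar a$ for $k\ge N/4$. Since $(1-\mu\eta)^N\ge1/2$, it follows that

$$w_N\ge\tfrac12\big(w_0+\varepsilon\mu\bar aN/5\big)\ge c\min\{\eta^2,\ d+\mu/\eta\}.\tag{3.7}$$

*Step 3: a perturbation that produces these sequences.* For $0\le k\le N$, define

$$\chi_k(x)=\big(a_k-10|\langle x-y^k,u_k\rangle|-\eta\|x-y^k\|\big)_+,\qquad Z_k=\{\chi_k>0\}.$$

Then $\chi_k(y^k)=a_k$ and $\chi_k(x^k)=0$. Every $x\in Z_k\cup\{x^k\}$ satisfies

$$\|x-x^k\|\le4\eta^2,\qquad|\langle x-x^k,u_k\rangle|\le0.055\mu.\tag{3.8}$$

The sets $Z_k\cup\{x^k\}$ are pairwise disjoint. To see this, suppose that the sets with indices $j\ne k$ meet, and put $t=|j-k|\mu\ge\mu$. By (3.5), (3.6) and (3.8), $t\le4\rho$. Summing the steps between the two indices gives

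$$|\langle x^j-x^k,u_k\rangle|\ge t(\tfrac14-2t)\ge t/5.$$

But (3.8) and $\|u_j-u_k\|\le2t$ bound the left side by $0.11\mu+8\eta^2t<t/5$, a contradiction.

Now let

$$P(x)=-\varepsilon\sum_{k<M}\chi_k(x)(\theta_ku_{k+1}+\mathbf e),\qquad H=G+P.$$

By disjointness and the recursions of Step 2,

$$x^{k+1}=x^k-\mu H(x^k),\qquad y^{k+1}=y^k-\mu H(y^k),\qquad k<N.\tag{3.9}$$

The mapping $P$ is $1$-Lipschitz and $P(0)=0$. Since $(N-M)\mu\ge1$, (3.5) shows that the support of $P$ is at distance at least $1/4$ from $U$.

We claim that, for $x,y\in C$,

$$\langle H(x),y-x\rangle\ge0\ \Rightarrow\ \langle H(y),y-x\rangle\ge\tfrac16(\eta+b(y))\|y-x\|^2.\tag{3.10}$$

Write $y=x+D\nu$ with $\|\nu\|=1$ and $D\le4$. Consider the Lipschitz functions

$$\Theta(t)=\langle H(x+t\nu),\nu\rangle,\qquad\beta(t)=\langle(I-Pr_B)(x+t\nu),\nu\rangle.$$

The function $\beta$ is nondecreasing. On $Z_k$ we have $\|H-u_k\|\le\eta$ by (3.8). So, for almost every $t$ with $x+t\nu\in Z_k$,

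$$\Big|\frac d{dt}\langle P(x+t\nu),\nu\rangle\Big|\le2\varepsilon\big(10|\langle u_k,\nu\rangle|+\eta\big)\le\frac{|\Theta(t)|}4+\frac\eta2.$$

For almost every other $t$, this derivative is zero. Hence $\Theta'+|\Theta|/4\ge\eta/2+\beta'$ almost everywhere. Since $\Theta(0)\ge0$ and $D\le4$, the integrating factor $\exp(\frac14\int_0^t\operatorname{sgn}\Theta)$ gives

$$\Theta(D)\ge e^{-1}\big(\eta D/2+\beta(D)-\beta(0)\big).$$

Multiplying by $D$ and using (3.4) proves (3.10).

*Step 4: changing the speed.* For $\alpha\in\{0,1\}$, define on $C$

$$\psi_\alpha(x)=\eta+\alpha\min\{\eta,\ \ell(x)_+,\ \langle x,\mathbf e\rangle_+\}+\min\{(\ell(x)-\rho)_+,\ \rho\},$$

$$\phi_\alpha=\max\Big\{\frac{\psi_\alpha}{\max\{v,1/10\}},\ \min\{1,-\ell/\rho\}\Big\},\qquad F_\alpha=\phi_\alpha H.$$

Then $\eta/6\le\phi_\alpha\le1$ and $F_\alpha(0)=0$, and $F_\alpha$ is Lipschitz with an absolute constant $K_0$.

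If $\ell(y)\le-\rho/2$, then $\phi_\alpha(y)\ge1/2$. Otherwise (3.2) gives $b(y)\ge\rho/6$. In both cases $\phi_\alpha(y)(\eta+b(y))\ge\rho\eta/36$. By (3.10), both operators $F_\alpha$ are $c_0\eta$-strongly pseudomonotone, with $c_0=\varepsilon\rho/48$.

By (3.2), $\phi_\alpha=1$ on $B$. Thus (3.9) describes the first $N$ steps from $x^0$ and $y^0$ for either operator.

*Step 5: separation.* Let $y_\alpha^k$ be the run of $F_\alpha$ from $y^0$, and consider $k\ge N$. We have $-3\rho\le\ell(y^N)\le-\rho$. By (3.3), a step from a point of $U$ has length at most $\mu\phi_\alpha$ and raises $\ell$ by an amount in $[\mu\phi_\alpha/10,\mu]$.

By induction, up to and including the first index at which $\ell\ge2\rho$, the sum of the numbers $\mu\phi_\alpha$ over the steps taken is at most $60\rho$. The run then stays within $61\rho$ of $p$, hence in $U$. That index is finite because $\phi_\alpha\ge\eta/6$. Since $\langle G(x),\mathbf e\rangle=(\eta+b(x))\langle x,\mathbf e\rangle$, throughout this period

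$$\langle y_\alpha^k,\mathbf e\rangle\ge(1-120\rho)w_N\ge w:=w_N/2,\qquad\text{where }w\le\eta^2.$$

Put $\ell_k=\ell(y_0^k)$, $\ell_k'=\ell(y_1^k)$ and $\Delta_k=\ell_k'-\ell_k$. The two runs coincide up to the first index $k_0\ge N$ with $\ell_{k_0}\ge0$, and $\ell_{k_0}\le\mu$. Let $m\ge N$ be the first index with $\ell_m'\ge2\rho$. By induction, for $k_0\le k<m$ we have $\ell_k\le\ell_k'$ and

$$\ell_{k+1}=\ell_k+\mu\big(\eta+(\ell_k-\rho)_+\big),$$

$$\ell_{k+1}'\ge\ell_k'+\mu\big(\eta+(\ell_k'-\rho)_++\min\{w,\ell_k'\}\big).$$

In particular, $\Delta_k$ is nondecreasing.

If $\ell_m\le3\rho/2$, then $\Delta_m\ge\rho/2$. Otherwise, let $k_1\le m$ be the first index with $\ell_{k_1}\ge\rho$. At least $\rho/(3\mu\eta)$ earlier indices have $\ell_k\in[\rho/2,\rho)$, and each raises $\Delta_k$ by at least $\mu w$. Thus $\Delta_{k_1}\ge\rho w/(3\eta)$.

Put $V_k=\ell_k-\rho+\eta$. For $k_1\le k<m$,

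$$\Delta_{k+1}\ge(1+\mu)\Delta_k,\qquad V_{k+1}=(1+\mu)V_k.$$

Since $V_{k_1}\le2\eta$ and $V_m\ge\rho/2$, we get $\Delta_m\ge\rho^2w/(12\eta^2)$. In both cases, (3.7) yields

$$\|y_1^m-y_0^m\|\ge\Delta_m\ge c\min\{1,\ d/\eta^2+\mu/\eta^3\}.\tag{3.11}$$

Finally, at points of $E$ where $P=0$, the operators $F_0$ and $F_1$ agree and take values in $E$. Their runs from $x^0$ therefore coincide until they meet the support of $P$ after the index $N$. If this happens at an index $k\le m$, then $\|x^k-y_0^k\|\ge1/4$, and (3.1) holds. Otherwise $x^m$ is the same for both operators. Then (3.11) and the triangle inequality give (3.1) for one of $F_0,F_1$. □

**Corollary 3.4.** *For $\kappa\ge\kappa_0$, there is a variational inequality satisfying (A1)–(A3) for which some $S_t$ has Lipschitz constant at least $c\kappa^2$. Hence the order $\kappa^2$ of the distortion in Theorem 2.3(i) is optimal, even if the semigroup is only required to be nonexpansive in the new metric.*

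**Proof.** Apply Theorem 3.3 with $d=\kappa^{-2}$. We obtain two runs that separate by at least $c$. Since $F(0)=0$, we have $R(x^0),R(y^0)\le1$. By Theorem 2.3(ii), for some $t$,

$$\|S_tx^0-S_ty^0\|\ge c-K\kappa^3\lambda L.$$

This is at least $c/2$ if $\lambda$ was chosen small enough. □

**Remark 3.5.** All results concern constant stepsizes, and the absolute constants have not been optimized. The lower bounds are dimension-free worst cases, and we do not claim that they are attained in a fixed finite dimension. For $d<\lambda Le^{-c\kappa}$, the upper bound in (1.4) still holds, but we have not determined the exact order of $\omega$.
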